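# Self-calibrating posteriors

Claude

*Autonomous unpublished manuscript*

## Summary

Is there a Bayesian whose stated probabilities match the observed frequencies whatever the data may be? There is none if the forecast is the posterior mean. We show that there is one if the forecast is the posterior distribution, or a random draw from it. The model is an ordinary hierarchical one: a sequence of outcome probabilities is generated without reference to the data, and the outcomes are conditionally independent. For any finite number of outcomes we construct a prior whose posterior has calibration score $O\{(\log t)^{-2}\}$ after $t$ periods, uniformly over data sequences. With three or more outcomes this order is the best possible among priors whose posterior mean is affine in the data. With two outcomes a Markov prior achieves $O(t^{-1/2})$.

*Some key words:* Calibration; Correlated equilibrium; Hierarchical model; Posterior sampling; Power steady model; Worst case.

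## 1. Introduction

A forecaster is calibrated if the events to which he gives probability $p$ happen with long run frequency $p$. Dawid (1982) proved that a Bayesian is certain of his own calibration. Oakes (1985) replied that every prior has a data sequence on which its predictive probabilities are miscalibrated, and Belot (2013) showed that such sequences are topologically typical.

Foster & Vohra (1998) found that a forecaster who randomises can be calibrated on all sequences. Their forecaster has no model. He keeps an account of his own errors and solves a fixed point equation so as to offset them. Much is now known about such schemes, including their best rates for two outcomes (Dagan et al., 2025; Noarov, 2026) and their behaviour in high dimensions (Peng, 2025; Fishelson & Mohri, 2026; Tang, 2026). They are not derived from Bayes' theorem, and worst case calibration is still set in contrast to updating a single prior (Polson & Zantedeschi, 2026).

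In § 7 of their paper, Foster & Vohra suggested a reconciliation. A hierarchical model has a parameter $p_t$ for each period. Its posterior distribution is a forecast in its own right, and Oakes' theorem concerns only the mean. They observed that, if their randomising distribution is thought of as a posterior, then some posteriors are always calibrated. However, they gave no prior, and we show in § 3 that a calibrated distributional forecast need not be the posterior of any hierarchical model.

The purpose of this paper is to supply the prior. Theorem 1 gives, for any finite number of outcomes, a hierarchical prior whose posterior is calibrated on every sequence, at a logarithmic rate. Theorem 4 gives a polynomial rate for two outcomes. Theorem 5 shows that, for three or more, the logarithmic rate cannot be improved while the posterior mean stays affine in the data. It follows, in § 8, that Foster & Vohra's guarantee can be had by posterior sampling alone. Players who best respond to such samples approach the set of correlated equilibria in every finite game.

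Two earlier forecasting ideas are used. The harmonic weights of § 5, and their analysis by Hilbert's inequality, are adapted from Fishelson & Mohri (2026). That exponential smoothing of a binary sequence is calibrated in a weak sense is due to Mannor, Shamma & Arslan (2007). Our main task is to make such forecasts arise by conditioning a process that never sees the data.

## 2. Notation and definitions

There are $K\geqslant2$ possible outcomes, identified with the vertices of the probability simplex $\Delta\subset\mathbb R^K$. The outcome in period $t$ is $X_t$, and $X^t=(X_1,\ldots,X_t)$. We write $\|a\|$ for the Euclidean norm, $|a|$ for the sum of the coordinates of $a$, and $\mathbf 1$ for the vector of ones. Inequalities between vectors are coordinatewise. The letter $c$ denotes absolute constants, not always the same.

A distributional forecast is a probability measure $\mu_t$ on $\Delta$ that depends on $X^{t-1}$. Let $\rho_t(p)$ be the density of $\sum_{s\leqslant t}X_s\mu_s$ with respect to $\sum_{s\leqslant t}\mu_s$, that is the average outcome when $p$ was forecast. The calibration score and the absolute calibration score are

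$$C_t=\frac1t\sum_{s\leqslant t}\int\|\rho_t(p)-p\|^2\,\mu_s(dp),\qquad A_t=\frac1t\sum_{s\leqslant t}\int\|\rho_t(p)-p\|\,\mu_s(dp).$$

They satisfy $A_t^2\leqslant C_t\leqslant\sqrt2A_t$. Point forecasts are covered by taking each $\mu_s$ to be a point mass. We use the representations

$$tC_t=\sup_\phi\sum_{s\leqslant t}\int\{\|X_s-p\|^2-\|X_s-\phi(p)\|^2\}\,\mu_s(dp),\tag{1}$$

$$tA_t=\sup_g\sum_{s\leqslant t}\int g(p)\cdot(X_s-p)\,\mu_s(dp),\tag{2}$$

where $\phi:\Delta\to\Delta$ and $g:\Delta\to\mathbb R^K$ are measurable and $\|g(p)\|\leqslant1$. The suprema are attained at $\phi=\rho_t$ and at the unit vector along $\rho_t(p)-p$. The integrand in (1) is affine in $X_s$ and lies in $[-2,2]$. By (1) and (2), both $tC_t$ and $tA_t$ are subadditive when time is cut into intervals.

When $K=2$ we may treat $X_t\in\{0,1\}$ and $p\in[0,1]$ as scalars. This changes the scores only by constant factors.

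## 3. Rules of the game

Whether a forecast counts as a posterior depends on which models are allowed. The relevant distinction is that of Cox (1981).

*Observation-driven models.* Here $p_t$ may be generated from the past outcomes. Any distributional forecast can then be called a posterior, simply by declaring that $p_t$ is drawn from $\mu_t$ and $X_t$ from $p_t$. The forecasting algorithm has been written into the model, and Bayes' theorem does no work.

*Parameter-driven models.* Here the parameters are generated first, and the outcomes are only evidence about them. These are the usual hierarchical and state space models, and they are the only ones we allow.

*Rule* 1. The statistician announces a prior for $(p_1,p_2,\ldots)\in\Delta^\infty$. In his model the $X_t$ are independent given this whole sequence, with means $p_t$. Every finite string of outcomes must have positive probability.

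*Rule* 2. His forecast $\mu_t$ is the posterior distribution of $p_t$ given $X^{t-1}$.

*Rule* 3. Nature, who knows $\mu_t$, chooses $X_t$ as she likes.

DEFINITION (*Self-calibration*). *The posterior is self-calibrating if $\sup_XC_t\to0$ as $t\to\infty$.*

Rule 1 is a real constraint, as the next result shows. Take $K=2$, and let $m_s$ be the mean of $\mu_s$. Suppose Nature runs a Markov chain with $\mathrm{pr}(X_{s+1}=1\mid X_s=i)=r_i$, where $r_0$ and $r_1$ are distinct points of $(0,1)$. With expectations taken under this chain, consider the properties

$$E(C_t)\to0,\qquad \frac1t\sum_{s=2}^tE|m_s-r_{X_{s-1}}|\to0.\tag{3}$$

To obtain both, run two copies of any uniformly calibrated distributional forecast, one after zeros and one after ones. The second property follows by using $g(p)=\operatorname{sign}(r_i-p)$ in (2) for each copy.

PROPOSITION 1. *No posterior satisfying Rules 1 and 2 has both properties in* (3).

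*Proof.* Suppose one does, and let $V_s$ be the variance of $\mu_s$. Using $g(p)=\pm p$ in (2) gives

$$\frac1t\sum_{s=2}^tE\{m_s(r_{X_{s-1}}-m_s)-V_s\}\to0,$$

so $t^{-1}\sum_sE(V_s)\to0$. Let $m_{s+1}^{(i)}$ be the posterior mean when $X^{s-1}$ is followed by $i$. Under Rule 1, Bayes' theorem gives

$$m_s(1-m_s)\,|m_{s+1}^{(1)}-m_{s+1}^{(0)}|=|\operatorname{cov}(p_s,p_{s+1}\mid X^{s-1})|\leqslant V_s^{1/2}.$$

Choose $s$ uniformly from $\{2,\ldots,t\}$. The right side tends to zero in probability. Each value of $X_s$ has conditional probability bounded away from zero under the chain, so (3) implies that $m^{(i)}_{s+1}\to r_i$ for both $i$, and that $m_s-r_{X_{s-1}}\to0$, in probability. The left side therefore stays away from zero, a contradiction. □

The proof shows where the difficulty lies. A posterior can respond to the data only to the extent that it is dispersed, and dispersion is itself a source of miscalibration. The two effects have to cancel on every sequence.

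## 4. Splitting a gamma variable

We need a way for the parameter process to discount past evidence without knowing what that evidence was. Write $\mathrm{Ga}(b)$ for the gamma distribution with shape $b$ and unit scale. If $b$ is a vector, the coordinates are independent.

LEMMA 1. (a) *Let $\omega_1,\ldots,\omega_I\geqslant0$ have sum at most 1. There is a Markov kernel, not depending on $b$, that turns a $\mathrm{Ga}(b)$ variable into independent $\mathrm{Ga}(\omega_ib+1)$ variables, for every $b>0$.*

(b) *For $0<\omega\leqslant1$ there is likewise a kernel that turns $\mathrm{Ga}(b)$ into $\mathrm{Ga}(\omega b)$ for every $b>0$.*

The proof combines a known property of gamma ratios (Karp & Prilepkina, 2016) with the sufficiency argument of Dharamshi et al. (2023), who split a gamma variable of unknown shape using equal weights.

*Proof.* Parts with $\omega_i=0$ can be generated separately, so assume that all weights are positive. With $\gamma$ Euler's constant,

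$$\log\Gamma(1+b)=-\gamma b+\int_0^\infty\frac{e^{-bx}-1+bx}{x(e^x-1)}\,dx .$$

Hence, up to a term linear in $b$, the logarithm of $\Gamma(1+b)/\prod_i\Gamma(1+\omega_ib)$ equals

$$\int_0^\infty(e^{-bx}-1+bx)\left(\frac1{e^x-1}-\sum_i\frac1{e^{x/\omega_i}-1}\right)\frac{dx}x .$$

Convexity gives $e^x-1\leqslant\omega_i(e^{x/\omega_i}-1)$, so the second factor is nonnegative. By the Lévy–Khintchine formula the ratio is the moment generating function, for $b\geqslant0$, of an infinitely divisible distribution.

Put $\delta=1$ in case (a), and $\delta=0$, $I=1$ in case (b). Let $h(b)=\Gamma(b)/\prod_i\Gamma(\omega_ib+\delta)$. This is the ratio above multiplied by $1/b=\int_{-\infty}^0e^{b\xi}d\xi$ in case (a), and by $\omega$ in case (b). In both cases there is a positive measure $\eta$ with $h(b)=\int e^{b\xi}\eta(d\xi)$ for all $b>0$.

Take independent $G_i\sim\mathrm{Ga}(\omega_ib+\delta)$ and $\xi\sim e^{b\xi}\eta(d\xi)/h(b)$, and set $G=e^\xi\prod_iG_i^{\omega_i}$. The joint distribution of $\xi$ and the $G_i$ is

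$$\frac{G^b}{\Gamma(b)}\;\eta(d\xi)\prod_iG_i^{\delta-1}e^{-G_i}\,dG_i .$$

Thus $E(G^s)=\Gamma(b+s)/\Gamma(b)$ for $s>-b$, so $G\sim\mathrm{Ga}(b)$. Also $G$ is sufficient for $b$. The conditional distribution of $(G_1,\ldots,G_I)$ given $G$ is the required kernel. □

Recall that, for a vector $G\sim\mathrm{Ga}(b)$, the direction $G/|G|$ has the Dirichlet distribution $\mathrm{Dir}(b)$ and is independent of $|G|\sim\mathrm{Ga}(|b|)$. A $\mathrm{Dir}(b)$ vector can therefore be turned back into a $\mathrm{Ga}(b)$ vector by someone who knows only $|b|$.

## 5. Constructing a self-calibrating posterior

Time is divided into epochs, with independent priors. An epoch is specified by an integer $L\geqslant\max(K,8)$ and consists of $L$ blocks of $n=L^9$ periods.

Each block has a hidden state $\theta_j$. At the end of the block the state is split into pieces. Most pieces are passed to later blocks, and they determine the posterior mean. One piece is kept aside as a record. The records never enter the likelihood, and serve only to spread the posterior about its mean.

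Let $H_j=1+\frac12+\cdots+\frac1j$, and define

$$k_r=\frac{H_{r+1}}{r+1}=-\int_0^1x^r\log(1-x)\,dx\qquad(r\geqslant0).$$

The integral shows that $k_r$ is decreasing and log-convex, and $k_0=1$. Kaluza (1928) proved that, for any positive log-convex sequence with $k_0=1$, the numbers $\omega_1,\omega_2,\ldots$ determined by

$$k_r=\sum_{v=1}^r\omega_vk_{r-v}\qquad(r\geqslant1)\tag{4}$$

are nonnegative. Taking $r=L-1$ in (4) gives

$$\sum_{v<L}\omega_v\leqslant\frac{k_{L-1}}{k_{L-2}}=\left(1+\frac1{LH_{L-1}}\right)\left(1-\frac1L\right)\leqslant1-\frac1{2L}.\tag{5}$$

The remaining constants are

$$\sigma=\frac1{2L},\quad\beta=\frac n{KL},\quad B_j=(n+K\beta)\sum_{r=0}^{j-1}k_r,\quad Z_j=H_j^2+4,\quad w_{ji}=\frac{H_i}{(j-i)Z_j}\quad(1\leqslant i<j).$$

Write $w_j=\sum_{i<j}w_{ji}$. We check below that $w_j<1$. For $j=1,\ldots,L$ the prior performs the following steps, using fresh randomness throughout.

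*Step* 1. Add the pieces $R_{1j},\ldots,R_{j-1,j}$ received from earlier blocks to an independent $\mathrm{Ga}\{(\beta-j+1)\mathbf 1\}$ vector. Normalise the sum to obtain $\theta_j\in\Delta$.

*Step* 2. Multiply $\theta_j$ by an independent $\mathrm{Ga}(B_j)$ scalar. Apply Lemma 1(a) independently to each coordinate, with weights $\omega_1,\ldots,\omega_{L-j},\sigma$, as (5) permits. Call the resulting vectors $R_{j,j+1},\ldots,R_{jL},S_j$.

*Step* 3. Put $\hat b_j=(S_j-\mathbf 1)/\sigma$. Let $\hat y_j$ be the point of $\Delta$ nearest to $(\hat b_j-\sum_{i<j}\omega_{j-i}\hat b_i-\beta\mathbf 1)/n$, and let

$$\hat z_j=\frac1{H_j}\sum_{l\leqslant j}\frac{\hat y_l}{j-l+1}.$$

*Step* 4. Test whether

$$\theta_j\geqslant\sum_{i<j}w_{ji}\hat z_i.\tag{6}$$

If so, draw the parameters $p_t$ of block $j$ independently. Each equals $\hat z_i$ with probability $w_{ji}$, for $i<j$, and otherwise equals the point $(\theta_j-\sum_iw_{ji}\hat z_i)/(1-w_j)$ of $\Delta$. If (6) fails, put $p_t=\theta_j$. In either case $p_t$ has conditional mean $\theta_j$.

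No step refers to an outcome, and each $\theta_j$ has positive coordinates, so Rule 1 holds. The full prior uses successive epochs with $L=L_0,2L_0,4L_0,\ldots$, where $L_0=\max(K,8)$.

THEOREM 1. *The posterior of this prior is self-calibrating. There is an absolute constant $c$ such that, for every $K\geqslant2$, every sequence $X$ and every $t\geqslant L_0^{10}$,*

$$C_t\leqslant\frac c{(\log t)^2}.$$

*The posterior mean of $p_t$ is an affine function of $X_1,\ldots,X_{t-1}$.*

The bound is proved in § 6. Here we record some identities and compute the posterior within one epoch. Put

$$q_r=\sum_{v=1}^r\frac1{v(r+1-v)}=\frac{2H_r}{r+1}\leqslant2k_r .$$

Interchanging sums gives

$$\sum_{i<j}w_{ji}\hat z_i=\frac1{Z_j}\sum_{l<j}q_{j-l}\,\hat y_l.\tag{7}$$

Expanding $H_j^2$ gives

$$\sum_{r=1}^{j-1}q_r=H_j^2-\sum_{v\leqslant j}v^{-2},\qquad2\sum_{r=0}^{j-1}k_r=H_j^2+\sum_{v\leqslant j}v^{-2}.$$

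Since $\sum v^{-2}<2$, and $H_L^2\leqslant L$ for $L\geqslant8$, it follows that

$$1-6/Z_j\leqslant w_j<1,\qquad B_j\leqslant nZ_j/2,\qquad Z_j\leqslant2L,\qquad\sum_{r=1}^{L-1}q_r\leqslant L.\tag{8}$$

Let $y_j$ be the average outcome in block $j$, and define recursively

$$a_j=\beta\mathbf 1+\sum_{i<j}\omega_{j-i}b_i,\qquad b_j=a_j+ny_j.\tag{9}$$

By (4), the solution is $b_j=\sum_{l\leqslant j}k_{j-l}(ny_l+\beta\mathbf 1)$. Hence, whatever the data,

$$|b_j|=B_j,\qquad a_j\geqslant n\sum_{l<j}k_{j-l}y_l+\beta\mathbf 1.\tag{10}$$

For $t$ in block $j$, let $\alpha_t$ be $a_j$ plus the sum of the outcomes in that block before $t$.

LEMMA 2. *Given $X^{t-1}$, with $t$ in block $j$, the following vectors are independent and have the stated distributions:*

$$\theta_j\sim\mathrm{Dir}(\alpha_t),\qquad S_i\sim\mathrm{Ga}(\sigma b_i+\mathbf 1)\quad(i<j),\qquad R_{il}\sim\mathrm{Ga}(\omega_{l-i}b_i+\mathbf 1)\quad(i<j<l).$$

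*Proof.* The claim holds at the start of the epoch. Integrate out the draws of Step 4. Given the variables of Steps 1–3, the outcomes are then independent, and those in block $j$ have mean $\theta_j$. Each observation therefore multiplies the posterior by one coordinate of $\theta_j$. This adds $X_t$ to $\alpha_t$ and leaves the other listed vectors unaffected.

At the end of the block $\theta_j\sim\mathrm{Dir}(b_j)$. Since $|b_j|=B_j$, the product formed in Step 2 is $\mathrm{Ga}(b_j)$. The randomness used in that step is independent of the outcomes so far, so Lemma 1 gives the claimed distributions and independence for the new pieces. The sum formed in Step 1 for block $j+1$ is then gamma, with shape

$$\sum_{i\leqslant j}(\omega_{j+1-i}b_i+\mathbf 1)+(\beta-j)\mathbf 1=a_{j+1}.$$

It is independent of the records and of the pieces not yet used. □

In particular the posterior mean of $p_t$ is $\alpha_t/|\alpha_t|$. This is affine in the data, because $|\alpha_t|$ does not depend on them.

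## 6. Proof that the prior works

Fix the data and consider one epoch. We first show that the posterior is close to a mixture of harmonic averages of the past, and then that this mixture is calibrated. The averages are

$$z_i=\frac1{H_i}\sum_{l\leqslant i}\frac{y_l}{i-l+1}.$$

Let $\lambda_i$ be the posterior distribution of $\hat z_i$ at the end of block $i$. Since $\hat z_i$ is a function of $S_1,\ldots,S_i$, Lemma 2 shows that later data never alter it. Put $\nu_j=\sum_{i<j}w_{ji}\lambda_i$.

THEOREM 2. *We have $\int\|p-z_i\|^2\lambda_i(dp)\leqslant6L^{-7}$. For $t$ in block $j$, the signed measure $\mu_t-\nu_j$ has total variation norm at most $6/Z_j+14/L$.*

*Proof.* All expectations are posterior ones. By Lemma 2 the $\hat b_i$ of completed blocks are independent with means $b_i$. By (8),

$$E\|\hat b_i-b_i\|^2=(\sigma B_i+K)/\sigma^2\leqslant2nL^2+4L^3\leqslant3nL^2.$$

Compare Step 3 with (9). Since $\sum_{v<L}\omega_v^2\leqslant1$, and projection on $\Delta$ does not increase the distance to $y_i$,

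$$E\|\hat y_i-y_i\|^2\leqslant6L^2/n=6L^{-7}.\tag{11}$$

The first claim follows by convexity.

Next, $|\alpha_t|\leqslant B_j$ and $\beta/n\geqslant L^{-2}$, so (8) and (10) give

$$Z_jE(\theta_j)\geqslant\frac{2a_j}n\geqslant\sum_{l<j}q_{j-l}y_l+2L^{-2}\mathbf 1 .$$

In view of (7), inequality (6) holds whenever

$$Z_j\|\theta_j-E(\theta_j)\|\leqslant L^{-2},\qquad\Big\|\sum_{l<j}q_{j-l}(\hat y_l-y_l)\Big\|\leqslant L^{-2}.$$

The Dirichlet distribution has $E\|\theta_j-E(\theta_j)\|^2\leqslant1/|\alpha_t|\leqslant1/(K\beta)=L^{-8}$. By Chebyshev's inequality, (8) and (11), the two conditions fail with probabilities at most $4/L^2$ and $6/L$. Thus (6) fails with probability at most $7/L$.

The distribution used in Step 4 differs from the measure that puts mass $w_{ji}$ at each $\hat z_i$ by a measure of norm $1-w_j$ when (6) holds, and of norm at most 2 otherwise. Take expectations and use (8). □

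Suppose now that $J\leqslant L$ blocks are complete. For $i<J$, the total weight given to $\lambda_i$ and the average outcome that it meets are

$$W_i=\sum_{j=i+1}^Jw_{ji},\qquad v_i=\frac1{W_i}\sum_{j=i+1}^Jw_{ji}y_j .$$

THEOREM 3. *For any $y_1,\ldots,y_J\in\Delta$,*

$$\sum_{i<J}W_i\|v_i-z_i\|^2\leqslant\frac{cL}{(\log L)^2}.$$

*Proof.* We have $W_i(v_i-z_i)=(H_i/Z_i)d_i$, where

$$\begin{aligned}d_i&=\sum_{j=i+1}^J\frac{Z_i}{Z_j}\,\frac{y_j-z_i}{j-i}\\&=\left(\sum_{j=i+1}^J\frac{y_j}{j-i}-H_iz_i\right)+(H_i-H_{J-i})z_i-\sum_{j=i+1}^J\left(1-\frac{Z_i}{Z_j}\right)\frac{y_j-z_i}{j-i}.\end{aligned}$$

Set $y_j=0$ outside $1\leqslant j\leqslant J$. The first of the three terms equals

$$\sum_{r\neq0}\frac{y_{i+r}}r-y_i+\sum_{r\geqslant1}\frac{y_{i-r}}{r(r+1)}.$$

Hilbert's inequality states that convolution with $(1/r)_{r\neq0}$ has norm at most $\pi$ on square summable sequences (Hardy, Littlewood & Pólya, 1934). Apply it to each coordinate. The squared norms of the first terms then sum to at most $(\pi+2)^2J$.

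The second term has norm at most $\log(J/i)+\log\{J/(J-i)\}$. For the third, note that

$$0\leqslant1-\frac{Z_i}{Z_j}\leqslant(H_j-H_i)\frac{2H_j}{H_j^2+4}\leqslant\tfrac12\log(j/i).$$

Use $\log(j/i)\leqslant(j-i)/i$ for $j\leqslant2i$, and $1/(j-i)\leqslant2/j$ for $j>2i$. The third term then has norm at most $1+2\log^2(J/i)$. Since $\sum_{i\leqslant J}\log^m(J/i)\leqslant m!\,J$, we obtain $\sum_i\|d_i\|^2\leqslant cJ$.

If $L^{1/2}\leqslant i\leqslant J-L^{1/2}$, then $H_i$ and $H_{J-i}$ are at least $\frac12\log L$. Also $Z_L\leqslant4(\log L)^2$. Hence $W_i\geqslant H_iH_{J-i}/Z_L\geqslant1/16$, and

$$W_i\|v_i-z_i\|^2=\frac{H_i^2\|d_i\|^2}{Z_i^2W_i}\leqslant\frac{64\|d_i\|^2}{(\log L)^2}.$$

There are at most $2L^{1/2}$ other indices, and each contributes at most $2W_i\leqslant2H_L$. Summing completes the proof. □

*Proof of Theorem* 1. Consider the sum in (1) over any initial part of an epoch, containing $J$ complete blocks. The incomplete block contributes at most $2n$. By Theorem 2, replacing $\mu_s$ by $\nu_j$ in the complete blocks changes the sum by at most

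$$2n\sum_{j\leqslant L}\left(\frac6{Z_j}+\frac{14}L\right)\leqslant\frac{cnL}{(\log L)^2}.$$

The integrand is affine in $X_s$, so after the replacement the sum is

$$n\sum_{i<J}W_i\int\{\|v_i-p\|^2-\|v_i-\phi(p)\|^2\}\,\lambda_i(dp)\leqslant n\sum_{i<J}W_i\,(2\|v_i-z_i\|^2+12L^{-7}).$$

Now apply Theorem 3 and $\sum_iW_i\leqslant L$. Any initial part of the epoch thus contributes at most $cL^{10}/(\log L)^2$ to (1), for every $\phi$.

These bounds grow geometrically from epoch to epoch, so their sum is at most a constant times the last. If $t\geqslant L_0^{10}$ lies in the epoch with parameter $L$, then $(L/2)^{10}\leqslant t\leqslant2L^{10}$. Hence $tC_t\leqslant ct/(\log t)^2$. □

## 7. Two outcomes and three

With two outcomes a much simpler prior suffices, and it is faster. We use scalar notation.

THEOREM 4. *Let $K=2$ and $N\geqslant3$. There is a prior under which $(p_t)$ is a time-homogeneous Markov chain and*

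$$\mu_t=\mathrm{Beta}\{1+Nx_t,\;1+N(1-x_t)\},\qquad x_1=\tfrac12,\qquad x_{t+1}=x_t+\frac{X_t-x_t}{N+1}.\tag{12}$$

*For every sequence and every $t$,*

$$C_t\leqslant c\,(N/t+1/N),\qquad A_t\leqslant c\,(N/t+N^{-1/2}).$$

*Restarting with increasing $N$ gives one Markov prior with $\sup_XC_t=O(t^{-1/2})$, and another with $\sup_XA_t=O(t^{-1/3})$.*

Recursion (12) is the power steady model of Smith (1979). Discounted filters of this kind are usually specified directly, or by a state equation whose noise depends on the observations (Harvey & Fernandes, 1989; Ahn et al., 2023). The first assertion says that no such dependence is needed.

*Proof.* Put $\omega=N/(N+1)$ and draw $p_1$ from $\mu_1$. To generate $p_{t+1}$, multiply $(p_t,1-p_t)$ by an independent $\mathrm{Ga}(N+3)$ scalar. Apply Lemma 1(b) to each coordinate, add independent $\mathrm{Ga}(1-\omega)$ variables, and normalise. When $a+b=N+3$, this kernel takes $\mathrm{Beta}(a,b)$ to $\mathrm{Beta}(\omega a+1-\omega,\omega b+1-\omega)$. Equation (12) follows by induction.

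Write $\mu^x$ for the beta distribution in (12) with $x_t=x$, and $a_s,b_s$ for the parameters of $\mu_s$. Let $\chi_s^2$ be the largest value of $\int(d\mu^x/d\mu_s-1)^2d\mu_s$ for $x$ between $x_s$ and $x_{s+1}$. We first show that

$$\sum_{s\leqslant t}\chi_s^2\leqslant56+84t/N.\tag{13}$$

Suppose $X_s=1$, drop the subscript, and put $d=N(x-x_s)$. Then $0\leqslant d\leqslant(b-1)/(N+1)\leqslant1$, and so $b-2d\geqslant\max(1,b/2)$. Since $(\log\Gamma)''(z)\leqslant2/z$ for $z\geqslant1$,

$$\log\int\left(\frac{d\mu^x}{d\mu_s}\right)^2d\mu_s=\log\frac{\Gamma(a)\Gamma(a+2d)\Gamma(b)\Gamma(b-2d)}{\Gamma(a+d)^2\,\Gamma(b-d)^2}\leqslant\frac{2d^2}a+\frac{4d^2}b\leqslant\frac2a+\frac4{N+1}.$$

As $e^z-1\leqslant7z$ on $[0,3]$, this and the symmetric case give

$$\chi_s^2\leqslant14X_s/a_s+14(1-X_s)/b_s+28/N.$$

Now $a_{s+1}\geqslant\omega(a_s+X_s)$ and $a_{t+1}\leqslant2a_1$. Therefore

$$\sum_{s\leqslant t}\frac{X_s}{2a_s}\leqslant\sum_{s\leqslant t}\log\left(1+\frac{X_s}{a_s}\right)\leqslant\log2-t\log\omega\leqslant1+\frac tN .$$

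The same bound holds for the sum of $(1-X_s)/(2b_s)$, which proves (13).

Next take any measurable $g$ with values in $[-1,1]$. Put $h(x)=\int g\,d\mu^x$ and $\gamma_s^2=\int g^2d\mu_s$. By (12),

$$\begin{aligned}\int g(p)(X_s-p)\,\mu_s(dp)={}&(N+1)\int_{x_s}^{x_{s+1}}h(x)\,dx+(N+1)\int_{x_s}^{x_{s+1}}\{h(x_s)-h(x)\}\,dx\\&+\int g(p)(x_s-p)\,\mu_s(dp).\end{aligned}$$

The first terms telescope, with sum at most $(N+1)/2\leqslant N$. By the Cauchy–Schwarz inequality the second term is at most $\gamma_s\chi_s$. The third is at most $\gamma_sN^{-1/2}$, because $\mu_s$ has variance at most $1/(4N)$ and mean within $1/N$ of $x_s$. Hence

$$\sum_{s\leqslant t}\int g(p)(X_s-p)\,\mu_s(dp)\leqslant N+R\Big(\sum_{s\leqslant t}\gamma_s^2\Big)^{1/2},$$

where $R^2=\sum_{s\leqslant t}(\chi_s+N^{-1/2})^2\leqslant c(1+t/N)$ by (13).

By (2), $tA_t\leqslant N+Rt^{1/2}$. In (1) put $g(p)=\phi(p)-p$, so that the integrand is $2g(p)(X_s-p)-g(p)^2$. This gives $tC_t\leqslant2N+R^2$. The stated bounds follow, since $t^{-1/2}\leqslant N/t+1/N$. For the last assertion use independent epochs $e=2,3,\ldots$, either of length $4^e$ with $N=2^e$, or of length $8^e$ with $N=4^e$. □

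The telescoping works because a forecast on a line can return to its starting point only by retracing its path. In a triangle it can be led round in circles.

THEOREM 5. *Let $K\geqslant3$, and suppose that the mean of each $\mu_s$ is an affine function of $X_1,\ldots,X_{s-1}$. For every $t\geqslant2$ there is a sequence with*

$$C_t\geqslant A_t^2\geqslant(21+9\log t)^{-2}.$$

The logarithm has the same origin as that in the norm of triangular truncation (Kwapień & Pełczyński, 1970).

*Proof.* Let $\varepsilon=\max_XA_t$, and write the mean as $m_s=m_s^0+\sum_{l<s}M_{sl}X_l$. Put $o=(\frac13,\frac13,\frac13,0,\ldots,0)$. Let $U$ map $\mathbb R^2$ linearly and isometrically onto the vectors that sum to zero and are supported on the first three coordinates. Then $o+Uz/3\in\Delta$ for $\|z\|\leqslant1$. Put $D_{sl}=U^{\mathrm T}M_{sl}U$.

Draw independent outcomes with common mean $o\pm Uz/3$, where $z$ is a unit vector, and use $g=\pm Uz$ in (2). Comparing expectations under the two means gives $|t-\sum_{l<s\leqslant t}z^{\mathrm T}D_{sl}z|\leqslant3t\varepsilon$. Summing over an orthonormal basis,

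$$\sum_{l<s\leqslant t}\operatorname{tr}D_{sl}\geqslant2t-6t\varepsilon.\tag{14}$$

Next let $Q$ be anticlockwise rotation through a right angle, and take $g(p)=UQU^{\mathrm T}p$. Since $g$ is linear and $g(p)\cdot p=0$, the sum in (2) is $\sum_sg(m_s)\cdot X_s$. Its absolute value is at most $t\varepsilon$. Choose a uniform angle $\psi$, and then independent outcomes with means

$$o+\tfrac13U\{\cos(\tau s+\psi),\,\sin(\tau s+\psi)\}^{\mathrm T}.$$

The expectation of the sum is

$$\frac1{18}\sum_{l<s\leqslant t}\big[\operatorname{tr}(QD_{sl})\cos\{\tau(s-l)\}+\operatorname{tr}(D_{sl})\sin\{\tau(s-l)\}\big].$$

Comparing $\tau$ with $-\tau$ gives, for every $\tau$,

$$\Big|\sum_{l<s\leqslant t}\operatorname{tr}(D_{sl})\sin\{\tau(s-l)\}\Big|\leqslant18t\varepsilon.\tag{15}$$

For integers $1\leqslant r<t$, the discrete sine expansion of a constant is

$$1=\frac2t\sum_{0<j<t,\ j\text{ odd}}\cot\left(\frac{\pi j}{2t}\right)\sin\left(\frac{\pi jr}t\right).$$

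Its coefficients are positive, and $\cot x\leqslant1/x$ shows that they sum to at most $2+\log t$. Thus (14) and (15) give $2-6\varepsilon\leqslant18\varepsilon(2+\log t)$, as required. □

## 8. Forecasting with posterior draws

A statistician who must name a single forecast can draw it from his posterior. For such forecasts to be scored they must recur, so we move the prior onto a grid.

In an epoch of length $T$, put $M=\lceil T^{1/(K+1)}\rceil$. Replace each $p_t$ independently by a random $p_t'\in\Delta$ whose coordinates are multiples of $1/M$, with conditional mean $p_t$ and $\|p_t'-p_t\|\leqslant K^{1/2}/M$. This can be done by adding one uniform variable to the partial sums of $Mp_t$ and rounding down. The distribution of $(p_t')$ is the *rounded prior*.

We allow Nature to see all earlier draws but not the current one. This is the adaptive adversary of Foster & Vohra (1998).

COROLLARY 1. *Let the forecast $f_t$ be a fresh draw from the posterior of $p'_t$ under the rounded prior of Theorem 1. Against any adaptive adversary, the calibration score of $f_1,\ldots,f_t$ tends to zero almost surely. For $K=2$, rounding the last prior of Theorem 4 gives expected absolute score $O(t^{-1/3})$.*

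*Proof.* Rounding does not change the joint distribution of $(p_t)$ and $(X_t)$ in the model. The posterior $\mu_t'$ of $p'_t$ is therefore $\mu_t$ followed by rounding. Averaging $g$ over the rounding in (2) shows that the contribution of any initial part of an epoch rises by at most $TK^{1/2}/M$.

For each grid point $z$, the partial sums within the epoch of $\{I(f_s=z)-\mu'_s(\{z\})\}(X_s-z)$ form a martingale. Its final second moment is at most $2E\sum_s\mu'_s(\{z\})$. By the Doob and Cauchy–Schwarz inequalities, the sum over $z$ of the maximal norms has expectation at most $\{8T(M+1)^{K-1}\}^{1/2}$.

For fixed $K$, both additional errors are $O(T^{K/(K+1)})$ in expectation. After division by $T$ they are summable over epochs, and so tend to zero almost surely. The epoch lengths grow by a constant factor, so adding these errors to the epoch bounds of §§ 6 and 7 proves both claims. □

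COROLLARY 2. *In a repeated finite game with observed actions, let each player model the others' joint action by the rounded prior of Theorem 1. Let each play a best reply to an independent posterior draw, breaking ties by a fixed rule. Then the empirical distribution of play approaches the set of correlated equilibria almost surely.*

*Proof.* We follow Foster & Vohra (1997). Let $d$ be a player's vector of gains from replacing one action by another. In the periods when he plays the first action, $d\cdot f_s\leqslant0$, and these periods are determined by $f_s$. By (2), his total gain from the replacement is at most $\|d\|\,tA_t$, where $A_t$ is the score of his draws. By Corollary 1 this is $o(t)$ almost surely. □

## 9. Discussion

Calibration on every sequence does not require a forecaster to monitor his own errors. One hierarchical prior, Bayes' theorem and a random draw are enough. Oakes' theorem still applies to the means of our posteriors, so the advantage of the distribution over the mean that Foster & Vohra anticipated holds within a single model.

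The results have limits. By Proposition 1, no self-calibrating posterior can learn the transition probabilities of the Markov chains of § 3. The prior of § 5 establishes existence, and its block lengths are far too large for practical use. Our rates are also slower than those of unrestricted forecasters. With two outcomes these achieve absolute score $O(t^{-0.39})$ (Noarov, 2026), and with any fixed number of outcomes they achieve a polynomial rate. We do not know whether a posterior can achieve a polynomial rate with three outcomes. By Theorem 5, its mean would have to be nonlinear in the data.
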